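\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpc}{\overline{\mathbb{C}}_+}
\newcommand{\cP}{\mathcal{P}}

\title{Strong binding is not the worst case for the antithetic integral control of positive systems - the optimal phase margin, instability windows, and attainable bifurcation diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antithetic integral controller is often analyzed in the strong binding regime, where its coupling parameter is infinite and it locally acts as a standard integrator. A theorem of Briat states that, for stable linear positive plants, local stability in this regime carries over to every finite coupling, and a second one that strictly passive plants are stable for all controller parameters. We show that both statements fail for a plant of order two, and we determine how much can be recovered. If the standard integral loop has a phase margin larger than $\arcsin(\sqrt5-2)\approx13.65^\circ$ at all gains up to $k$, then the antithetic loop with gain $k$ is locally stable for every coupling and every set-point. This angle cannot be lowered, even when an arbitrarily large finite gain margin is also assumed. We obtain the optimal angle for each individual coupling as well. At a gain that is stable under strong binding, a plant of order $n\ge2$ loses stability on at most $\lceil n/2\rceil$ nondegenerate intervals of couplings, and strictly passive plants attain this number. Finally, we characterize the pairs of compact sets of controller parameters on which some stable positive plant, or some strictly passive one, is respectively stable and unstable. Apart from a symmetry between gain and coupling, the only obstruction is topological.
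\end{abstract}

\section{Introduction}

An integrator that operates inside a cell must be built from nonnegative concentrations. The antithetic integral controller \cite{BGK16,Aoki19} achieves this with two species that annihilate each other. It has two tuning parameters, a gain $k$ and a coupling parameter $\eta$ that sets the annihilation rate. As $\eta\to\infty$, its local dynamics reduce to those of a standard integrator. This \emph{strong binding regime} underlies much of the analysis of the controller; see e.g. \cite{Qian18,Olsman19}. Since actual binding rates are finite, one would like to know what the limit says about them.

The most general answer was proposed by Briat \cite{Briat20} for stable linear internally positive plants. Theorem 13 of that paper states that any gain below the stability threshold $\bar k_\infty$ of the standard integral loop gives local stability for all couplings and set-points, so that strong binding is the worst case. Theorem 14 is a dual statement in which gain and coupling are exchanged, and Theorem 16 states that strictly passive plants are stable for all controller parameters. Later work proves local stability for all controller parameters when the controller degrades the output species \cite{BK22}, describes the attractors for a two-stage plant \cite{MWS25}, and establishes boundedness of solutions \cite{WOS26} as well as global stability for first-order plants \cite{Jongeneel26}. To our knowledge, the three statements above have not been revisited.

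We show that all three fail for a strictly passive plant of order two. The root locus argument of \cite{Briat20} locates the two ends of each branch, but a branch may visit the right half-plane in between. The low-gain, weak-coupling and large-coupling results of that paper are not affected. Our main purpose is to find the best statements that can replace the failing ones, and we obtain three sharp results.

The first one says that the relevant quantity is the phase margin of the standard loop. A margin above $\arcsin(\sqrt5-2)\approx13.65^\circ$ at all gains up to $k$ gives local stability for every coupling. The proof of sufficiency is short. The main work is a matching family of positive plants, built from negative binomial delays, which shows that no smaller angle will do and that no finite gain margin lowers the required angle. The second result counts how often stability can be lost as the coupling varies, at a gain that is stable under strong binding. For plants of order $n\ge2$, the maximal number of instability windows is exactly $\lceil n/2\rceil$. The third result describes, on compact sets, all the bifurcation diagrams that can occur. It implies that, at a fixed gain, a strictly passive positive plant can be stable and unstable on any two prescribed disjoint compact sets of couplings.

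Several of our tools are classical. It is well known that the linearized controller is a low-pass filtered integrator, and its characteristic polynomial is computed in \cite{Briat20}. The crossing curve used below is that of Neimark's D-decomposition, and our upper bound on the number of windows is a root count of the kind found in \cite{GP06}. The topological obstruction is a version of the argument behind the edge theorem \cite{BHH88}. What is new is that these bounds are attained within the structure imposed by the antithetic controller and by the positivity of the plant.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} presents the model and the second-order counterexample. The optimal phase margin is obtained in Section \ref{sec:phase}. Instability windows are counted in Section \ref{sec:windows} and bifurcation diagrams are characterized in Section \ref{sec:diagrams}. Section \ref{sec:discussion} closes with some open questions.

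\section{Antithetic integral control of linear positive systems}\label{sec:prelim}

This section reduces local stability to a scalar equation with two parameters. We write $\Cp$ for the open right half-plane, $\Cpc$ for its closure, and $j$ for the imaginary unit.

\subsection{The model}

We consider, as in \cite{Briat20}, the closed-loop system
\begin{equation}\label{eq:loop}
\begin{array}{lclclcl}
\dot x&=&Ax+Bkz_1,&\qquad& y&=&Cx,\\
\dot z_1&=&\mu-k\eta z_1z_2,&&\dot z_2&=&y-k\eta z_1z_2,
\end{array}
\end{equation}
where $x\in\mathbb{R}^n$, the output $y$ is scalar, $\mu>0$ is the set-point and $k,\eta>0$.

\begin{define}
The plant $(A,B,C)$ is \emph{admissible} if $A$ is Metzler and Hurwitz stable, $B$ and $C$ are nonnegative, and $g:=-CA^{-1}B>0$. Its order is $n$ and its normalized transfer function is $h(s):=C(sI-A)^{-1}B/g$. It is \emph{strictly passive} if $\inf_{\omega\in\mathbb{R}}(1+\omega^2)\Re[h(j\omega)]>0$.
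\end{define}

The last condition is the strict positive realness used in \cite{Briat20}, and it implies that $\Re[h]>0$ on $\Cpc$. Rescaling $C$ gives $g$ any positive value without changing $h$. A change of time unit replaces $h(s)$ by $h(s/c)$, $c>0$, and preserves admissibility and strict passivity.

The unique equilibrium point of \eqref{eq:loop} has $z_1^*=\mu/(gk)$ and $z_2^*=g/\eta$. Define the normalized gain and coupling
\[
a:=gk,\qquad b:=\mu\eta/g.
\]
The Jacobian matrix at the equilibrium point and its characteristic polynomial are
\begin{equation}\label{eq:char}
\begin{bmatrix}A&Bk&0\\0&-a&-b\\C&-a&-b\end{bmatrix}
\quad\textnormal{and}\quad
\det(sI-A)\left[s^2+(a+b)s+ab\,h(s)\right].
\end{equation}
This polynomial is symmetric in $a$ and $b$. Its roots in $\Cpc$ are the zeros of
\begin{equation}\label{eq:F}
F_p(s):=h(s)+Ss+Ps^2,\qquad p=(S,P):=\left(\frac1a+\frac1b,\ \frac1{ab}\right).
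\end{equation}
If we also allow $b=\infty$, the point $p$ ranges over
\[
\cP:=\{(S,P):\ S>0,\ 0\le P\le S^2/4\}.
\]
The \emph{strong binding edge} $P=0$ corresponds to the standard integral controller $\dot z=\mu-y$, $u=kz$, with $S=1/(gk)$. The \emph{balanced edge} $P=S^2/4$ corresponds to $a=b$, that is, to $z_1^*=z_2^*$.

We say that the plant is \emph{stable} at $p$, or at $(a,b)$, if $F_p$ has no zero in $\Cpc$, and \emph{unstable} if $F_p$ has a zero in $\Cp$. The equilibrium point is locally exponentially stable in the first case and Lyapunov unstable in the second. A strictly passive plant is stable on the whole strong binding edge, because $\Re[F_p]>0$ on $\Cpc$ there. Hence $\bar k_\infty=\infty$ for such a plant.

\subsection{The crossing curve}

\begin{lemma}\label{lem:basic}
Assume that the plant is admissible and let $\tau:=-h'(0)$. Then, the following statements hold:
\begin{enumerate}[label=({\alph*})]
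\item We have $|h(s)|<1$ on $\Cpc\setminus\{0\}$. If $S,P\ge0$, every zero of $F_p$ in $\Cpc$ is nonreal and satisfies $S|s|<1$.
\item The plant is stable whenever $\tau\min\{a,b\}<1$, including when $b=\infty$.
\item The function $F_p$ has a zero on the imaginary axis if and only if $p$ lies on the curve
\[
\Gamma(\omega):=\left(-\frac{\Im[h(j\omega)]}{\omega},\ \frac{\Re[h(j\omega)]}{\omega^2}\right),\qquad\omega>0.
\]
\item Stability and instability are open conditions in $\cP$. A connected subset of $\cP$ that avoids $\Gamma$ and contains a stable point consists of stable points.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h$ is the Laplace transform of the probability density $Ce^{At}B/g$, whose mean is $\tau$. This gives $|h|<1$ on $\Cpc\setminus\{0\}$, $h>0$ on $[0,\infty)$, and $|h(s)-1|\le\tau|s|$ on $\Cpc$. Statement (a) follows since $|Ss+Ps^2|\ge S|s|$ on $\Cpc$. For (b), write $F_p=(h-1)+(1+s/a)(1+s/b)$ and note that the product has modulus at least $|s|/\min\{a,b\}$ on $\Cpc$. Statement (c) is obtained by separating the real and imaginary parts of $F_p(j\omega)$. Stability is open because the bound in (a) is locally uniform in $p$, and instability is open by Hurwitz's theorem. By (c), every point off $\Gamma$ is either stable or unstable, which proves (d).
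\end{proof}

The lemma yields the exact condition for stability at all parameter values:

\begin{proposition}\label{prop:parabola}
An admissible plant is stable for all $k,\eta,\mu>0$ if and only if
\begin{equation}\label{eq:parabola}
\Im[h(j\omega)]^2<4\,\Re[h(j\omega)]
\end{equation}
for every $\omega>0$ such that $\Im[h(j\omega)]<0<\Re[h(j\omega)]$. This is the case when $n=1$.
\end{proposition}
\begin{proof}
The condition says that $\Gamma$ avoids the connected set $\cP\cap\{P>0\}$, so Lemma \ref{lem:basic} applies. When $n=1$, we have $h(s)=1/(1+\tau s)$ and $\Re[h(j\omega)]=|h(j\omega)|^2$.
\end{proof}

\subsection{A counterexample of minimal order}

\begin{example}\label{ex:two}
Consider a two-stage production network in which the input also feeds the output species directly:
\[
A=\begin{bmatrix}-10&0\\9&-10\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad gh(s)=\frac{s+19}{(s+10)^2}.
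\]
This plant is admissible, and it is strictly passive since $g\Re[h(j\omega)]=(\omega^2+1900)/(\omega^2+100)^2$. For $k=10^4$, $\eta=361$ and $\mu=1$, we have $a=b=1900$, and the polynomial in \eqref{eq:char} is $s^4+c_1s^3+c_2s^2+c_3s+c_4$ with
\[
c_1=3820,\quad c_2=76100,\quad c_3=1938\cdot10^4,\quad c_4=361\cdot10^6.
\]
The Hurwitz determinant $c_1c_2c_3-c_3^2-c_1^2c_4=-963604\cdot10^7$ is negative, so the equilibrium point is unstable. As the standard loop is stable for all gains, this contradicts Theorems 13, 14 and 16 of \cite{Briat20}. By Proposition \ref{prop:parabola}, no plant of smaller order is ever unstable.
\end{example}

\section{The optimal phase margin}\label{sec:phase}

We determine in this section how robust the standard integral loop must be for its stability to carry over to the antithetic loop.

\subsection{Main result}

The standard loop with normalized gain $\kappa$ has loop transfer function $\kappa h(s)/s$. The gain crossover frequencies of the loops with $0<\kappa\le\gamma$ are the $\omega>0$ such that $|h(j\omega)|\ge\omega/\gamma$. At such a frequency, the angular distance to the critical point $-1$ is $|\arg(jh(j\omega))|$, where arguments are taken in $(-\pi,\pi]$.

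\begin{define}\label{def:margin}
Let $\gamma>0$ and $\theta\in[0,\pi/2)$. The \emph{phase margin exceeds $\theta$ up to the gain $\gamma$} if $|\arg(jh(j\omega))|>\theta$ for every $\omega>0$ such that $|h(j\omega)|\ge\omega/\gamma$.
\end{define}

For $\theta=0$, this says that $\Gamma$ avoids $\{P=0,\,S\ge1/\gamma\}$. By Lemma \ref{lem:basic}, it is equivalent to the stability of the standard loop for all $\kappa\in(0,\gamma]$. The theorems of \cite{Briat20} would therefore make the angle $0$ sufficient. The correct angle is the following:

\begin{theorem}\label{th:phase}
Let $a,b\in(0,\infty)$, let $q:=ab/(a+b)^2\in(0,1/4]$, and let $\theta_q\in(0,\pi/2)$ be the solution of
\[
\sin\theta_q=q\cos^2\theta_q.
\]
Then, the following statements hold:
\begin{enumerate}[label=({\alph*})]
\item Every admissible plant whose phase margin exceeds $\theta_q$ up to the gain $\min\{a,b\}$ is stable at $(a,b)$.
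\item For every $\theta\in[0,\theta_q)$ and every $\Lambda\in(0,\infty)$, there is an admissible plant that is unstable at $(a,b)$, although its phase margin exceeds $\theta$ up to the gain $\min\{a,b\}$ and its standard loop is stable for all $\kappa\in(0,\Lambda]$.
\end{enumerate}
\end{theorem}

The angle $\theta_q$ increases with $q$. It is asymptotic to $a/b$ as $b/a\to\infty$, and it is largest on the balanced edge, where $\sin\theta_{1/4}=\sqrt5-2$. This gives corrected forms of Theorems 13 and 14 of \cite{Briat20}:

\begin{corollary}\label{cor:phase}
Let $\theta^*:=\arcsin(\sqrt5-2)$ and assume that the plant is admissible. If its phase margin exceeds $\theta^*$ up to the gain $gk$, then the equilibrium point of \eqref{eq:loop} is locally exponentially stable for all $\eta,\mu>0$. If it exceeds $\theta^*$ up to the gain $\mu\eta/g$, then the same holds for all $k>0$. Neither statement is true with a smaller angle.
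\end{corollary}

\subsection{Proof of Theorem \ref{th:phase}}

\noindent\textbf{Proof of statement (a).} Along the path $(\xi a,\xi b)$, $0<\xi\le1$, we have $P/S^2=q$ and $S\ge1/\min\{a,b\}$. The plant is stable for small $\xi$, so it suffices to show that the path avoids $\Gamma$. Suppose that one of its points $(S,P)$ equals $\Gamma(\omega)$. Then $jh(j\omega)=\omega(S+jP\omega)$ has argument $\phi:=\arctan(P\omega/S)\in(0,\pi/2)$, and
\[
\frac{\omega}{\min\{a,b\}}\le|h(j\omega)|=\frac{\omega S}{\cos\phi}=\frac{\sin\phi}{q\cos^2\phi}.
\]
Since $|h(j\omega)|<1$, we get $\phi<\theta_q$. This contradicts the assumption.\\

\noindent\textbf{Proof of statement (b).} The above argument is tight only when $|h(j\omega)|$ is close to one, which requires an impulse response concentrated near an arithmetic progression. We choose the weights on this progression so that they add almost no phase.

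\emph{Step 1: parameters.} Pick $\phi\in(\theta,\theta_q)$ such that $\phi/\pi$ is irrational and $r:=\sin\phi/(q\cos^2\phi)\in(0.9,1)$. After a change of time unit, we may assume that $(a+b)\tan\phi=1$, and we may then increase $\Lambda$ so that $\Lambda\ge5/2$. Since $\cos\phi>\cos\theta^*>0.97$, we have
\begin{equation}\label{eq:normal}
S+jP=re^{j\phi},\qquad\gamma:=\min\{a,b\}\le\frac2S=\frac{2}{r\cos\phi}<\frac52.
\end{equation}
Let $t_0:=\pi/2-\phi$ and $\psi_i:=\pi/2-it_0$ for integers $i\ge0$. No $\psi_i$ belongs to $2\pi\mathbb{Z}$. Choose $\eps\in(0,1/2)$ such that $\pi\eps<\phi-\theta$ and $\operatorname{dist}(\psi_i,2\pi\mathbb{Z})>\pi\eps$ for $0\le i\le\Lambda+1$. For $T>0$, define
\begin{equation}\label{eq:negbin}
h_T(s):=e^{-t_0s}\left(1+T(1-e^{-2\pi s})\right)^{-\eps}=\sum_{i\ge0}w_ie^{-t_is},\qquad t_i:=t_0+2\pi i.
\end{equation}
The binomial series shows that $w_i>0$, and $\sum_iw_i=h_T(0)=1$.

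\emph{Step 2: margins.} The base of the power in \eqref{eq:negbin} has real part at least one on $\Cpc$, so the power has argument at most $\eps\pi/2$ in absolute value. For large $T$, we also have $|h_T(j\omega)|<\eps/\Lambda$ whenever $\operatorname{dist}(\omega,\mathbb{Z})\ge\eps$. Therefore, any $\omega\ge0$ with $|h_T(j\omega)|\ge\omega/\Lambda$ is within $\eps$ of an integer $i\in[0,\Lambda+1]$. The argument of $jh_T(j\omega)$ is then within $\pi\eps$ of $\psi_i$ modulo $2\pi$, and it is nonzero. If moreover $|h_T(j\omega)|\ge\omega/\gamma$, then $\omega<5/2$ and $i\le2$. The three angles
\[
\psi_0=\pi/2,\qquad\psi_1=\phi,\qquad\psi_2=2\phi-\pi/2
\]
have absolute values in $[\phi,\pi/2]$ because $\phi<\pi/6$. Hence $|\arg(jh_T(j\omega))|\ge\phi-\pi\eps>\theta$. So $h_T$ satisfies Definition \ref{def:margin} for the pairs $(\theta,\gamma)$ and $(0,\Lambda)$.

\emph{Step 3: instability.} By \eqref{eq:normal}, $jS-P=-re^{-jt_0}$. Set $s=j+\zeta/(2\pi T)$. As $T\to\infty$,
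\[
h_T(s)+Ss+Ps^2\longrightarrow e^{-jt_0}\left((1+\zeta)^{-\eps}-r\right)
\]
locally uniformly in $\zeta\in\Cp$. The limit is nonconstant and vanishes at $\zeta=r^{-1/\eps}-1>0$. By Hurwitz's theorem, $h_T(s)+Ss+Ps^2$ has a zero in $\Cp$ for all large $T$. Fix such a $T$ for which Step 2 also holds.

\emph{Step 4: a finite-dimensional plant.} The function
\[
h^{(m)}(s):=\Big(\sum_{i=0}^mw_i\Big)^{-1}\sum_{i=0}^mw_i\left(1+\frac{t_is}{m}\right)^{-m}
\]
is the normalized transfer function of parallel cascades of first-order reactions, hence of an admissible plant. It converges to $h_T$ uniformly on compact subsets of $\Cpc$, so this plant is unstable at $(a,b)$ for large $m$. By Step 2, the compact graph $\{(\omega,h_T(j\omega)):0\le\omega\le\gamma\}$ is disjoint from the closed set
\[
\{(\omega,w):\ |w|\ge\omega/\gamma,\ \Re[jw]\ge|w|\cos\theta\}.
\]
The same is then true of the graph of $h^{(m)}$ for large $m$. Frequencies above $\gamma$ play no role because $|h^{(m)}|\le1$. The same argument applies to the pair $(0,\Lambda)$, and this completes the proof.\hfill$\diamondsuit$

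\section{The number of instability windows}\label{sec:windows}

We now fix $\mu>0$ and a gain $k$ at which the standard loop is stable, and we let the coupling vary. By Lemma \ref{lem:basic}, the set of $\eta$ at which the plant is not stable is a compact subset of $(0,\infty)$. An \emph{instability window} is a connected component of this set that is not a single point.

\subsection{Main result}

\begin{theorem}\label{th:windows}
The following statements hold:
\begin{enumerate}[label=({\alph*})]
\item At any gain at which its standard loop is stable, an admissible plant of order $n$ has at most $\lceil n/2\rceil$ instability windows. It has none if $n=1$.
\item For every $n\ge2$, there are a strictly passive admissible plant of order $n$ and a gain with exactly $\lceil n/2\rceil$ instability windows, each of which contains couplings at which the plant is unstable.
\end{enumerate}
\end{theorem}

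The construction relies on the following algebraic fact:

\begin{lemma}\label{lem:R}
Let $\nu\ge2$ and $m=2\nu-2$. There exist $\lambda_1,\ldots,\lambda_m>0$ and a real proper rational function $r$ with denominator $\prod_{i=1}^m(s+\lambda_i)$ such that $R(t):=\Re[r(j\sqrt t)]$ has the following properties:
\begin{enumerate}[label=({\alph*})]
\item $R(0)=1$ and $\inf_{t\ge0}R(t)>0$;
\item there are points $0<t_1<t_1'<t_2<\cdots<t_{\nu-1}'<t_\nu<1$ such that $R(t)-t(1-t)$ is negative at each $t_i$ and positive at each $t_i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0<t_1<\cdots<t_\nu$ so small that $\sigma:=1-2\sum_it_i>0$ and $\prod_it_i^2<(\sigma/m)^m$. Since $m\ge2$, the intermediate value theorem gives $d_1,\ldots,d_m>0$ with sum $\sigma$ and product $\prod_it_i^2$. Define
\[
D(t):=\prod_{i=1}^m(t+d_i),\quad Q(t):=\prod_{i=1}^\nu(t-t_i)^2,\quad R_\delta(t):=t(1-t)+\frac{Q(t)-\delta t}{D(t)}.
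\]
The polynomials $Q$ and $t(t-1)D$ have degree $m+2$ and the same two leading coefficients. Hence $DR_\delta$ is a polynomial of degree at most $m$. Also, $R_\delta(0)=Q(0)/D(0)=1$.

The function $R_0$ is positive on $[0,1]$. For $t>1$, let $x:=1/t$. Using $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$, we get
\[
\frac{Q(t)}{t^2D(t)}\ge\prod_{i=1}^\nu(1-t_ix)^2\prod_{i=1}^m(1-d_ix)\ge(1-t_1x)\big(1-(1-t_1)x\big),
\]
which means that $R_0(t)\ge t_1(1-t_1)$. Since $t/D(t)$ is bounded on $[0,\infty)$, the function $R:=R_\delta$ satisfies (a) for small $\delta>0$. It also satisfies (b), with $t_i'=(t_i+t_{i+1})/2$.

Finally, let $\lambda_i:=\sqrt{d_i}$. For a real proper $r$ with denominator $\prod_i(s+\lambda_i)$, the function $D(t)\Re[r(j\sqrt t)]$ is a polynomial of degree at most $m$. This defines a linear map between spaces of dimension $m+1$. It is injective, because a stable proper real rational function whose real part vanishes on the imaginary axis is zero. It is thus onto, and $DR$ is in its range.
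\end{proof}

\subsection{Proof of Theorem \ref{th:windows}}

\noindent\textbf{Proof of statement (a).} The case $n=1$ is in Proposition \ref{prop:parabola}. For fixed $a$, the map $b\mapsto(S,P)$ is injective and its image lies on the line $a^2P-aS+1=0$. An endpoint of a window is neither stable nor unstable, so it equals $\Gamma(\omega)$ for some $\omega>0$, and distinct endpoints give distinct frequencies. Each of these frequencies is a zero of
\[
|\det(j\omega I-A)|^2\left(\omega^2+a\omega\Im[h(j\omega)]+a^2\Re[h(j\omega)]\right),
\]
which is a monic polynomial of degree $n+1$ in $\omega^2$. There are therefore at most $\lfloor(n+1)/2\rfloor=\lceil n/2\rceil$ windows.\\

\noindent\textbf{Proof of statement (b).} Example \ref{ex:two} settles $n=2$. An even $n\ge4$ follows from the order $n-1$ by adding a decoupled stable state. Let then $n=2\nu-1$ with $\nu\ge2$, and take $r$ from Lemma \ref{lem:R}. Since $r(0)=1$, the function $v(s):=(r(s)-1)/s$ is strictly proper with denominator $\prod_{i<n}(s+\lambda_i)$, and it is bounded on $\Cpc$. For small $c>0$, define
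\[
H_c(s):=\frac{1-cv(s)}{s+c}.
\]

\emph{Step 1: admissibility and passivity.} Set $\lambda_n:=c$. The polynomials $\prod_{i<\ell\le n}(s+\lambda_\ell)$, $i=1,\ldots,n$, are monic of degrees $n-1,\ldots,0$. Hence there is a unique expansion
\[
H_c(s)=\sum_{i=1}^n\frac{C_i(c)}{(s+\lambda_1)\cdots(s+\lambda_i)},
\]
and its coefficients are continuous in $c\ge0$. We have $H_0(s)=1/s$, and repeated use of the identity $1/s=(1+\lambda_i/s)/(s+\lambda_i)$ gives $C_i(0)=\lambda_1\cdots\lambda_{i-1}>0$. For small $c>0$, the function $H_c$ is thus realized by the admissible cascade
\[
\dot x_1=-\lambda_1x_1+u,\qquad\dot x_i=x_{i-1}-\lambda_ix_i\quad(2\le i\le n),\qquad y=\sum_iC_i(c)x_i.
\]
This plant is strictly passive for small $c$ because
\[
\Re[H_c(j\omega)]=\frac{c\left(R(\omega^2)-c\,\Re[v(j\omega)]\right)}{c^2+\omega^2}.
\]

\emph{Step 2: windows.} Take $a=1/c$ and $b=at/(1-t)$ with $t\in(0,1)$, so that $S=c/t$ and $P=c^2(1-t)/t$. Since $h=cH_c/(1-cv(0))$, the zeros of $F_p$ in $\Cpc$ are those of
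\[
G(s,c):=s(s+c)\big(1+c(1-t)s\big)+t\,\frac{1-cv(s)}{1-cv(0)}.
\]
The first term has modulus at least $|s|^2$ on $\Cpc$ and the second is bounded. So the zeros in $\Cpc$ remain bounded as $c\to0$, and they can only accumulate at the simple zeros $\pm j\sqrt t$ of $G(s,0)=s^2+t$. Let $s(c)$ be the zero issued from $s_0=j\sqrt t$. Using $s_0^2=-t$, we find
\[
\partial_sG(s_0,0)=2s_0,\qquad\partial_cG(s_0,0)=s_0\big(r(s_0)-t(1-t)\big)+tv(0).
\]
As $tv(0)/s_0$ is purely imaginary, the implicit function theorem gives
\[
\Re[s(c)]=-\frac c2\big(R(t)-t(1-t)\big)+O(c^2).
\]
For small $c$, the plant is therefore unstable at each $t=t_i$ and stable at each $t=t_i'$. This gives at least $\nu$ windows, and exactly $\nu$ by statement (a).\hfill$\diamondsuit$

\section{Attainable bifurcation diagrams}\label{sec:diagrams}

We finally remove the restriction on the order, and ask when stability on one set of parameters prevents instability on another.

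\subsection{Main result}

\begin{theorem}\label{th:diagram}
Let $K_s$ and $K_u$ be disjoint compact subsets of $\cP$. Then, the following statements hold:
\begin{enumerate}[label=({\alph*})]
\item There is an admissible plant that is stable on $K_s$ and unstable on $K_u$ if and only if every point of $K_u$ can be joined to the strong binding edge or to the balanced edge by a path in $\cP\setminus K_s$.
\item There is a strictly passive admissible plant with these properties if and only if every point of $K_u$ can be joined to the balanced edge by a path in $(\cP\setminus K_s)\cap\{P>0\}$.
\end{enumerate}
\end{theorem}

In particular, an admissible plant that is stable on both edges is nowhere unstable. At a fixed gain, on the other hand, there is no obstruction at all:

\begin{corollary}\label{cor:diagram}
Let $g,k,\mu>0$ and let $Y_s,Y_u$ be disjoint compact subsets of $(0,\infty)$. There is a strictly passive admissible plant with DC-gain $g$ that is stable for all $\eta\in Y_s$ and unstable for all $\eta\in Y_u$.
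\end{corollary}
\begin{proof}
Distinct couplings give distinct values of $S$. Hence the vertical segment joining a point of the image of $Y_u$ to the balanced edge avoids the image of $Y_s$.
\end{proof}

The proof of the theorem uses two known results. The first is the sufficiency part of O'Cinneide's characterization of phase-type distributions. The second combines Hardy's inequality with the fact that a conformal map onto a domain bounded by a rectifiable Jordan curve has its derivative in $H^1$.

\begin{proposition}[\cite{OC90}]\label{prop:OC}
Let $h$ be the Laplace transform of a probability density that is continuous and positive on $(0,\infty)$. If $h$ is rational and has a unique pole of maximal real part, then $h(s)=C(sI-A)^{-1}B$ for some Metzler and Hurwitz stable $A$ and some nonnegative $B,C$.
\end{proposition}

\begin{proposition}[{\cite[Chapter 3]{Duren70}}]\label{prop:hardy}
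If $f(z)=\sum_{i\ge0}f_iz^i$ maps the unit disc conformally onto the interior of a rectifiable Jordan curve, then $\sum_{i\ge1}|f_i|$ is at most half the length of the curve.
\end{proposition}

\subsection{Proof of necessity}

Let the plant be unstable at $p\in\cP$. By Lemma \ref{lem:basic} and conjugation, $F_p$ has a zero $s_0$ in the open first quadrant, and $h(s_0)=-s_0(S+Ps_0)\ne0$. For $s$ in this quadrant, $s$ and $s^2$ are linearly independent over $\mathbb{R}$. The equation $h(s)+Ss+Ps^2=0$ thus has a unique solution $(S,P)=\Psi(s)\in\mathbb{R}^2$, which is continuous in $s$.

Take a path $s(t)$, $0\le t\le1$, from $s_0$ to a positive real number, which stays in the quadrant for $t<1$ and avoids the finitely many zeros of $h$. Then $\Psi(s(t))\ne(0,0)$ for $t<1$. If $\Psi(s(t))$ belonged to $\cP$ for all $t<1$, it would be bounded by Lemma \ref{lem:basic}(a). A limit point as $t\to1$ would then give a positive real zero with $S,P\ge0$, which is impossible. Since $\cP\cup\{(0,0)\}$ is closed, the path $\Psi(s(t))$ must reach one of the two edges before leaving $\cP$. Up to and including that time it consists of unstable points, so it avoids $K_s$. If the plant is strictly passive, no point with $P=0$ is unstable. The path then stays in $\{P>0\}$ and ends on the balanced edge.\hfill$\diamondsuit$

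\subsection{Proof of sufficiency}

We add narrow resonances to a first-order plant, each of which makes a prescribed region unstable. Proposition \ref{prop:hardy} will show that they are small enough to be dominated by a nonnegative impulse response.

\emph{Step 1: regions.} Let $X:=\mathbb{R}^2$ in case (a) and $X:=\{P>0\}$ in case (b). The set $X\setminus\cP$ is connected. Let $U$ be the component of the open set $X\setminus K_s$ that contains it. The assumption implies that $K_u\subset U$. Cover $K_u$ by closed squares $V_1,\ldots,V_L\subset U$. The point $e_\ell:=(\ell^{-2},2\ell^{-4})$ lies in $X\setminus\cP$. By thickening $V_\ell$ together with a simple polygonal arc from $e_\ell$ to $V_\ell$, we obtain a polygonal Jordan domain $\Omega_\ell$ that contains $V_\ell$ and $e_\ell$ and whose closure lies in $U$.

\emph{Step 2: conformal maps.} For $c>0$, define
\[
h_0(s):=\frac{c}{s+2c},\qquad\Phi_\ell(S,P):=c^2\ell^2P-jc\ell S,\qquad\ell=1,\ldots,L.
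\]
Each $\Phi_\ell:\mathbb{R}^2\to\mathbb{C}$ is a real-linear bijection of norm $O(c)$ as $c\to0$. The point
\begin{equation}\label{eq:base}
\Phi_\ell^{-1}(h_0(j\ell))=\frac{1}{\ell^2+4c^2}\left(1,\frac{2}{\ell^2}\right)
\end{equation}
lies outside $\cP$ and tends to $e_\ell$. For small $c$, there is thus a conformal map from the unit disc onto $\Phi_\ell(\Omega_\ell)-h_0(j\ell)$ that fixes $0$. By Proposition \ref{prop:hardy}, the moduli of its Taylor coefficients have sum $O(c)$. Fix $c$ so small that these $L$ sums add up to less than $1/4$.

The Taylor series converge uniformly on the closed disc. Truncating them far enough gives polynomials $f_\ell(z)=\sum_{i\ge1}f_{\ell i}z^i$ and a radius $\rho\in(0,1)$ such that $w:=2\sum_{\ell,i}|f_{\ell i}|<1/2$ and
\begin{equation}\label{eq:incl}
\Phi_\ell(V_\ell)\subset h_0(j\ell)+f_\ell(\{|z|<\rho\}),\qquad h_0(j\ell)+f_\ell(\{|z|\le1\})\subset\Phi_\ell(U).
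\end{equation}
The first inclusion follows from Rouch\'e's theorem. Choose an integer $m\ge2$ such that $\rho^{-1/m}\cos(\pi/m)>1$, which holds for all large $m$, and let $E(\zeta):=(1+\zeta)^{-m}$. Taking principal $m$-th roots shows that
\begin{equation}\label{eq:E}
E(\Cp)\supset\{0<|z|<\rho\},\qquad\textnormal{while}\quad|E(\zeta)|\le\min\{1,|\zeta|^{-2}\}\ \textnormal{on }\Cpc.
\end{equation}

\emph{Step 3: the plant.} For large $T$, define
\begin{multline}\label{eq:hT}
h_T(s):=h_0(s)+\frac{d_T}{1+2Ts}\\
+\sum_{\ell,i}\left[f_{\ell i}E(T(s-j\ell))^i+\overline{f_{\ell i}}E(T(s+j\ell))^i+2|f_{\ell i}|E(Ts)^i\right],
\end{multline}
where the real number $d_T$ is chosen so that $h_T(0)=1$. We have $d_T\to1/2-w>0$ as $T\to\infty$. The inverse Laplace transform of each bracket is an Erlang density multiplied by $2(|f_{\ell i}|+\Re[f_{\ell i}e^{j\ell t}])\ge0$. So, for large $T$, the impulse response of $h_T$ is positive, and $-1/(2T)$ is its unique pole of maximal real part. By Proposition \ref{prop:OC}, $h_T(s/c)$ is the normalized transfer function of an admissible plant. Its stability at $p=(S,P)$ is decided by the zeros of
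\[
F_{T,p}(s):=h_T(s)+cSs+c^2Ps^2.
\]
Note that $cSs+c^2Ps^2=-\Phi_\ell(p)$ at $s=j\ell$.

Let $T\to\infty$ along a sequence, and let $s_T\in\Cpc$ converge to a point $s_*$ with $\Im[s_*]\ge0$. By \eqref{eq:incl} and \eqref{eq:E}, one of the following holds along a subsequence:
\begin{enumerate}[label=({\roman*})]
\item $s_*\notin\{0,j,\ldots,jL\}$ and $h_T(s_T)\to h_0(s_*)$;
\item $s_*=0$ and $\liminf\Re[h_T(s_T)]\ge1/2-w>0$;
\item $s_*=j\ell$ for some $\ell\in\{1,\ldots,L\}$ and $h_T(s_T)\to\Phi_\ell(p')$ for some $p'\in U$.
\end{enumerate}
In (ii), we used that $h_0(0)=1/2$ and that $d_T/(1+2Ts)$ has nonnegative real part on $\Cpc$.

\emph{Step 4: stability on $K_s$.} Suppose that, along a sequence $T\to\infty$, we have $F_{T,p_T}(s_T)=0$ with $p_T\in K_s$, $s_T\in\Cpc$ and $\Im[s_T]\ge0$. The $s_T$ are bounded by Lemma \ref{lem:basic}(a), so we may assume that $s_T\to s_*$ and $p_T\to p=(S,P)\in K_s$. In case (i), $s_*$ is a root of
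\[
cPs^3+(S+2c^2P)s^2+2cSs+1.
\]
This is impossible, since the polynomial is Hurwitz stable for $0\le P<2S^2$. In case (ii), the equation forces $h_T(s_T)\to0$, which is a contradiction. In case (iii), it forces $p=p'\in U$, whereas $U\cap K_s=\emptyset$. The plant is therefore stable on $K_s$ for all large $T$.

\emph{Step 5: instability on $K_u$.} Suppose that, along a sequence $T\to\infty$, the plant fails to be unstable at some $p_T\in K_u$. We may assume that $p_T\to p\in K_u\cap V_\ell$ for some $\ell$. Then
\[
F_{T,p_T}(j\ell+\zeta/T)\longrightarrow h_0(j\ell)+f_\ell(E(\zeta))-\Phi_\ell(p)
\]
locally uniformly in $\zeta\in\Cp$. By \eqref{eq:incl}, $h_0(j\ell)+f_\ell(z)=\Phi_\ell(p)$ for some $|z|<\rho$. The point \eqref{eq:base} is not in $\cP$, so $h_0(j\ell)\ne\Phi_\ell(p)$. Hence $z\ne0$, and the limit function is not identically zero. By \eqref{eq:E}, it has a zero in $\Cp$, and Hurwitz's theorem gives a contradiction. The plant is therefore unstable on $K_u$ for all large $T$. This proves statement (a).

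\emph{Step 6: strict passivity.} In case (b), $\Re[\Phi_\ell]>0$ on $U$. Each of (i)--(iii) then gives a positive lower limit for $\Re[h_T(s_T)]$. By compactness, $\Re[h_T(j\omega)]>0$ on $[0,L+1]$ for all large $T$. For $\omega\ge L+1$, we have $|\omega\pm\ell|\ge\omega/(L+1)$, and \eqref{eq:E} yields
\[
\Re[h_T(j\omega)]\ge\frac{2c^2}{\omega^2+4c^2}-\frac{(L+1)^2}{T^2\omega^2}.
\]
The plant is thus strictly passive for large $T$. This proves statement (b).\hfill$\diamondsuit$

\section{Discussion}\label{sec:discussion}

The stability of the strong binding limit does not certify the antithetic loop at a given finite coupling, even for strictly passive plants. The practical message of \cite{Briat20} nevertheless survives in a quantitative form. A design whose standard loop keeps a phase margin of $14^\circ$ at the chosen gain and at all lower gains is locally stable for every coupling and set-point. This requirement is mild compared with usual design margins, and Theorem \ref{th:phase} gives its exact threshold.

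All our results are local. The extremal plants use widely separated time scales, and we have not bounded their order in Theorems \ref{th:phase} and \ref{th:diagram}. It would be useful to know the optimal angle for plants of a given order, and the optimal angle when the phase margin is assumed at all gains. Both are at most $\theta^*$. It is also natural to ask what additional conditions on the plant turn the conclusion of Corollary \ref{cor:phase} into global stability.

\end{document}
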